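# Higher-Order Accuracy of Panel Quantile Regression with Common Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Chiang, Galvao and Wei (2026) observe that common shocks smooth the score of fixed-effects quantile regression (FEQR). We ask whether the estimator itself then has the inferential properties of a smooth statistic, and show that it does. First, the leave-one-period-out jackknife variance is consistent, although the jackknife fails for sample quantiles. The shocks are responsible: without them it overstates the variance, by a factor between $3/2$ and $2$ in homoskedastic panels. Second, a half-sample standard error is consistent in both cases, and under common shocks its $t$-statistic has an Edgeworth expansion. The two-sided normal interval has coverage error of order $1/N+1/T$, up to logarithms, and an explicit correction gives one-sided intervals the same accuracy. No bandwidth or density estimate is used. The expansion needs a Cramér condition in wide panels, but not in long ones.

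## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) minimises a criterion with a kink, and the kink complicates inference. The asymptotic variance contains a density, whose estimation usually requires a bandwidth. The delete-one jackknife would avoid the bandwidth, but it is inconsistent even for the sample median (Efron, 1982). Deleting many observations restores consistency (Shao and Wu, 1989).

Wald intervals also lose accuracy. With $T$ observations, the two-sided interval for a mean has coverage error of order $T^{-1}$. For a quantile, the order is $T^{-2/3}$ with an optimally tuned spacing estimate of the density (Hall and Sheather, 1988), and $T^{-1/2}$ with a bootstrap standard error (Hall and Martin, 1991). Horowitz (1998) recovers most of this loss by smoothing the criterion.

The FEQR estimator of Koenker (2004) adds one estimated quantile for each of $N$ units. Chiang, Galvao and Wei (2026), henceforth CGW, study it when all units are exposed to a latent shock in each period. They prove asymptotic normality at rate $\sqrt T$ and propose a kernel covariance estimator. Their argument uses the fact that the score becomes differentiable once it is projected on the shocks, which they call DGP-induced smoothing. This raises a question that a first-order limit cannot answer. *Does smoothing by the data-generating process remove the inferential defects of quantiles?*

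We show that it removes both defects described above. Theorem 1 represents the estimator as a smooth function of averages of the shocks plus conditionally centred noise, precisely enough to describe the deletion of a single period. Theorem 2 deduces that the leave-one-period-out jackknife is consistent under common shocks, and computes its asymptotic bias in their absence. Theorems 3 and 4 give bandwidth-free intervals with coverage error $O(1/N+1/T)$, up to logarithms. For $N\ge T$ this is, up to logarithms, the accuracy of a $t$-interval for the mean of $T$ observations.

We know of no earlier rate for the coverage error of an interval based on unsmoothed FEQR. For independent units, Chiang and Wu (2026) and Arellano, Higgins and Weidner (2026) derive the order-$1/T$ bias, a normal limit for $N=o(T^3)$, and jackknife bias corrections. Chiang, Galvao, Wei and Wu (2026) treat two-way effects. These distributional results are of first order, as are those for clustered quantile regression in Hagemann (2017) and Hounyo and Lin (2026).

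We take two ideas from Chiang and Wu and from Arellano et al.: writing the concentrated score as a rank statistic, and averaging its centred remainders over units. Arellano et al. also give exact formulas for the mean score and show that the delete-one jackknife fails as a *bias correction*. Our concern is its use for variance estimation. That projection can make a quantile behave smoothly was shown for $U$-quantiles by Arcones (1995, 1996). The form of our Edgeworth polynomial is that of Helmers (1991) for studentised $U$-statistics, and estimating such coefficients by the jackknife goes back at least to Beran (1984).

Section 2 describes the model. Section 3 gives the representation, Section 4 the main inference results, and Section 5 the one-sided correction. Section 6 concludes. Proofs are in the Appendix.

### Notations

Put $\ell=\log(NT)$ and $\delta=1/N+1/T$. The letters $c$ and $C$ denote positive constants that do not depend on $N$, $T$, the unit or the subsample size. An event is *negligible* if its probability is at most $Ce^{-c\ell^2}$. We write $Y=\tilde O(r)$ if $\|Y\|\le C\ell^Cr$ outside a negligible event. The standard normal distribution function and density are $\Phi$ and $\phi$.

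## 2 Model and Estimation

We use the model of CGW, conditional on the individual effects:
$$
Y_{it}=\alpha_{i0}+X_{it}'\beta_0+\epsilon_{it},\qquad (X_{it},\epsilon_{it})=g_i(B_t,U_{it}),\qquad \mathbb P(\epsilon_{it}\le0\mid X_{it})=\tau .
$$
Here $\tau\in(0,1)$ is fixed and $X_{it}\in\mathbb R^p$. The shocks $B_t$ are i.i.d., the $U_{it}$ are i.i.d., and the two families are independent. The $g_i$ are unknown measurable functions.

For a set $I$ of periods, let $\hat\beta_I$ be the slope of any measurable minimiser of
$$
\sum_{i=1}^N\sum_{t\in I}\rho_\tau(Y_{it}-\alpha_i-X_{it}'\beta),\qquad \rho_\tau(u)=u(\tau-1\{u<0\}).
$$
The minimum is over $\alpha\in\mathbb R^N$ and $\beta$ in a fixed compact set with $\beta_0$ in its interior. We omit the subscript $I$ for the full sample. The target is $\theta_0=v'\beta_0$ for a fixed $v\ne0$, and $\hat\theta_I=v'\hat\beta_I$.

For $1\le d\le T/2$, let $I$ be a uniformly random set of $n=T-d$ periods, independent of the data. Write $\mathbb E_*$, $\mathrm{Var}_*$ and $\mathrm{Cov}_*$ for moments over $I$ with the data held fixed. The delete-$d$ jackknife variance and its $t$-statistic are
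$$
\hat\sigma_d^2=\frac{Tn}{d}\,\mathrm{Var}_*(\hat\theta_I),\qquad W_d=\frac{\sqrt T(\hat\theta-\theta_0)}{\hat\sigma_d}.
$$
The choice $d=1$ is the usual jackknife clustered by period. We call $d=\lfloor T/2\rfloor$ the half-sample choice.

## 3 Asymptotic Theory

**Assumption 1 (Regressors).** $\|X_{it}\|\le C$.

**Assumption 2 (Densities).** Given $(X_{it},B_t)$, the error has a density $f_i(\cdot\mid X_{it},B_t)\le C$. This density is at least $c$ at zero, and its first three derivatives exist and are bounded by $C$ on $[-c,c]$.

Write $f_{it}$ and $f'_{it}$ for this density and its derivative at zero, and $f_i(0)=\mathbb Ef_{it}$. Define
$$
\gamma_i=\frac{\mathbb E[f_{it}X_{it}]}{f_i(0)},\qquad \tilde X_{it}=X_{it}-\gamma_i,\qquad \Gamma_i=\mathbb E[f_{it}\tilde X_{it}\tilde X_{it}'],\qquad \Gamma=\frac1N\sum_i\Gamma_i,
$$
$$
z_{it}=(\tau-1\{\epsilon_{it}\le0\})\tilde X_{it},\qquad J_t=\frac1N\sum_i\mathbb E[z_{it}\mid B_t].
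$$

**Assumption 3 (Jacobian).** The smallest eigenvalue of $\Gamma$ is at least $c$.

**Assumption 4 (Growth).** $N,T\to\infty$, and $\min(N,T)$ grows faster than every power of $\ell$.

Assumption 2 is stronger than its counterpart in CGW. It asks for two more derivatives, and its lower bound is conditional on the regressors as well as the shock. Assumption 4 allows $N$ to be any positive power of $T$.

With $p_{it}=\mathbb P(\epsilon_{it}\le0\mid B_t)$, put
$$
\beta_1=-\Gamma^{-1}\frac1N\sum_i\left\{\frac{\mathbb E[p_{it}(1-p_{it})]\,\mathbb E[f'_{it}\tilde X_{it}]}{2f_i(0)^2}+\frac{\mathbb E[p_{it}f_{it}\tilde X_{it}]}{f_i(0)}\right\}.
$$

**Theorem 1 (Smooth representation).** *Under Assumptions 1–4 there are vectors $M_t=M(B_t)$, with uniformly bounded coordinates and mean $\mu$, and a map $\Upsilon(m,\eta)\in\mathbb R^p$, defined for $\|m-\mu\|_\infty+|\eta|\le c$, with the following properties.*

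*(i) The first three derivatives of $\Upsilon$ are bounded uniformly in $N$, as multilinear forms for the maximum norm. Moreover,*
$$
\Upsilon(\mu,0)=0,\qquad \partial_m\Upsilon(\mu,0)[M_t-\mu]=\Gamma^{-1}J_t,\qquad \partial_\eta\Upsilon(\mu,0)=\beta_1 .
$$

*(ii) Let $\bar M_I$ be the average of $M_t$ over $I$, and let $\tilde\beta_I=\beta_0+\Upsilon(\bar M_I,1/n)$, or $\beta_0$ if this is undefined. For $0\le d\le T/2$,*
$$
\hat\beta_I=\tilde\beta_I+\Gamma^{-1}R_I+\tilde O\big((NT)^{-3/4}+N^{-1/2}T^{-1}+T^{-2}\big).
$$
*Here $R_I=\tilde O((NT)^{-1/2})$ is an average of $N$ terms that are independent and centred given $I$ and the shocks.*

*(iii) For $1\le d\le T/2$,*
$$
\hat\beta_I-\hat\beta=\tilde\beta_I-\tilde\beta+\tilde O\big(d^{1/2}N^{-1/2}T^{-1}+T^{-2}\big).
$$

**Remark 1 (Precision).** Deleting one period moves the estimator by order $1/T$. Part (iii) describes this movement with relative error $N^{-1/2}+T^{-1}$, up to logarithms. The term $\beta_1/T$ is the price of estimating the fixed effects from noisy data rather than from the projected scores. ◊

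## 4 Statistical Inference

### 4.1 Variance Estimation

Put $w=\Gamma^{-1}v$, $\zeta_t=w'J_t$ and $\sigma^2=\mathrm{Var}(\zeta_t)$. This is the variance in Theorem 1 of CGW, before passing to the limit in $N$.

**Assumption 5 (Pervasive shocks).** $\sigma^2\ge c$.

For the case without shocks, let $\vartheta$ be the fractional part of $\tau(T-1)$, and define
$$
V_0=\frac{\tau(1-\tau)}N\sum_i\mathbb E(w'\tilde X_{it})^2,\qquad V_1=\frac{\tau(1-\tau)}N\sum_i\frac{w'\Gamma_iw}{f_i(0)} .
$$
In that case the asymptotic variance of $\hat\theta$ is $V_0/(NT)$, and $V_1\ge c$.

**Theorem 2 (Jackknife variance).** *Let Assumptions 1–4 hold.*

*(i) Under Assumption 5, $\hat\sigma_d^2=\sigma^2+\tilde O(N^{-1/2}+T^{-1/2})$ for $1\le d\le T/2$.*

*(ii) If there are no common shocks and $N\le T^{2-c}$, then*
$$
N\hat\sigma_1^2=V_0+\{\vartheta^2+(1-\vartheta)^2\}V_1+o_p(1),\qquad N\hat\sigma^2_{\lfloor T/2\rfloor}=V_0+o_p(1).
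$$

**Remark 2 (Why the shocks matter).** Deleting a period moves each fixed effect to a neighbouring order statistic. The jackknife therefore replaces $\gamma_i$ by the regressors of one or two observations at the unit's sample quantile. Averaged over units, the resulting error has order $N^{-1/2}$. Under common shocks the period score has order one and dominates this error. Without shocks the two have the same order.

If the errors are also independent of the regressors, then $V_1=V_0$. At the median, the jackknife then overstates the variance by the factor $2$ for odd $T$ and $3/2$ for even $T$. ◊

### 4.2 Coverage Accuracy

**Assumption 6 (Cramér condition or long panel).** One of the following holds.

(a) For each $u_0>0$, $\limsup_N\sup_{|u|\ge u_0}|\mathbb Ee^{\mathrm iu\zeta_1}|<1$.

(b) $N\le T/\ell^2$.

For example, take a bounded version of the simulation design of CGW: $\epsilon_{it}=(1+X_{it})(B_t+u_{it}-q)$. The three variables are independent, $X_{it}\in[0,1]$ has a fixed non-degenerate law, $u_{it}$ is standard normal, $B_t$ is bounded with a density, and $q$ is the $\tau$-quantile of $B_t+u_{it}$. Then $\zeta_t$ is a non-zero multiple of $\tau-\Phi(q-B_t)$, and Assumptions 1–3, 5 and 6(a) hold.

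Rescale $v$ so that $\sigma=1$, which leaves $W_d$ unchanged. With $h=v'\Upsilon$, define
$$
k_{st}=\partial_m^2h(\mu,0)[M_s-\mu,M_t-\mu],\quad \lambda=\mathbb E\zeta_1^3,\quad \kappa=\mathbb E[\zeta_1\zeta_2k_{12}],\quad \nu=v'\beta_1+\tfrac12\mathbb Ek_{11},
$$
$$
\Pi(x)=\frac\lambda6(2x^2+1)+\frac\kappa2(x^2+1)-\nu,\qquad \Phi_T(x)=\Phi(x)+T^{-1/2}\Pi(x)\phi(x).
$$

**Theorem 3 (Edgeworth expansion).** *Under Assumptions 1–6, for all large $N$ and $T$,*
$$
\sup_x|\mathbb P(W_d\le x)-\Phi_T(x)|\le C\ell^C\times
\begin{cases}N^{-1/2}+T^{-1},&1\le d\le T/2,\\ N^{-1}+T^{-1},&d=\lfloor T/2\rfloor.\end{cases}
$$
*Since $\Pi$ is even, the same bounds hold for $\sup_{z>0}|\mathbb P(|W_d|\le z)-\{2\Phi(z)-1\}|$.*

Thus the interval $\hat\theta\pm z\hat\sigma_d/\sqrt T$ has coverage error $1/T$, up to logarithms, once $N\ge T$ for half-samples and once $N\ge T^2$ for the delete-one jackknife. Assumption 6 cannot be omitted.

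**Proposition 1 (Two-state shocks).** *Let Assumptions 1–5 hold, let $B_t$ take two values, and let $N\ge T^{1+c}$. Then, for $1\le d\le T/2$ and all large $T$,*
$$
\sup_{z>0}|\mathbb P(|W_d|\le z)-\{2\Phi(z)-1\}|\ge cT^{-1/2}.
$$

**Remark 3 (More units can reduce accuracy).** Suppose the shock is a recession indicator. The half-sample interval has error nearly $1/T$ when $N$ is about $T/\ell^2$. When $N=T^{1+c}$, its error at some nominal level is at least of order $T^{-1/2}$. In the first panel, idiosyncratic noise smooths the lattice formed by the number of recessions. In the second, too little noise remains to do so. ◊

## 5 Extension: One-Sided Intervals

The polynomial $\Pi$ involves second derivatives of the estimator and derivatives of the error densities. It can nevertheless be estimated from the subsample fits alone.

Let $T$ be even. Let $\mathrm{sk}_d$ be the skewness of $\hat\theta_I$ under $\mathbb E_*$, and let $\bar\theta=\mathbb E_*\hat\theta_I$ for $d=T/2$. Define the critical value
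$$
\hat c(z)=z+\frac{\sqrt T(\bar\theta-\hat\theta)}{\hat\sigma_{T/2}}+\mathrm{sk}_1\frac{2z^2+1}{6\sqrt T}-\mathrm{sk}_{T/2}\frac{z^2+1}6 .
$$

**Theorem 4 (One-sided accuracy).** *Under Assumptions 1–6, for each fixed $z$ and all large $N$ and even $T$,*
$$
|\mathbb P\{W_{T/2}\le\hat c(z)\}-\Phi(z)|\le C\ell^C(N^{-1}+T^{-1}).
$$

**Remark 4 (Computation).** The half-sample moments may be computed from $T^2$ independent draws of $I$. Since $\sqrt T(\hat\theta_I-\hat\theta)=\tilde O(1)$, Hoeffding's inequality shows that its first three moments then change by $\tilde O(1/T)$. Theorems 3 and 4 are unaffected. ◊

## 6 Conclusion

Under pervasive common shocks, unsmoothed FEQR can be jackknifed, studentised and Edgeworth-corrected like a smooth statistic. The half-sample standard error has the better error bound, and it remains consistent when the shocks are absent.

We do not claim that the logarithms or the powers of $N$ in Theorem 3 are optimal, and we report no finite-sample evidence. Serially correlated shocks and shocks of vanishing strength are not covered.

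# Appendix

## Notations

Take $\alpha_{i0}=0$ and $\beta_0=0$, and put $\varrho=\ell/\sqrt T$. Let $\mathbf B=(B_t)_{t\le T}$ and $\mathcal G=\sigma(\mathbf B,I)$. Given $\mathcal G$, the observations are independent. Probabilities refer to the joint law of the data and $I$.

We use three rules for variables that are bounded by a power of $NT$, with $1/r$ bounded likewise.

- **(R1)** Uniform $\tilde O$ bounds hold simultaneously over polynomially many indices, by the union bound.
- **(R2)** If $Y=\tilde O(r)$, every conditional $L^j$ norm of $Y$ is $\tilde O(r)$ for fixed $j$, by Markov's inequality. This includes norms under $\mathbb E_*$.
- **(R3)** An average of $N$ conditionally independent, conditionally centred $\tilde O(r)$ variables is $\tilde O(r/\sqrt N)$, by truncation and Hoeffding's inequality.

Let $e_{it}(b)=\epsilon_{it}-X_{it}'b$. The weights $a_j=\tau-\min\{1,(\tau n-j+1)_+\}$, $j\le n$, are non-decreasing and sum to zero. By linear programming duality, $\min_\alpha\sum_{t\in I}\rho_\tau(e_{it}(b)-\alpha)$ is the maximum of $\sum_{t\in I} a_{\pi(t)}e_{it}(b)$ over orderings $\pi$ of $I$.

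With $\mathrm{rk}(t)$ the rank of $e_{it}(b)$ within $I$, define
$$
s_{iI}(b)=\sum_{t\in I}a_{\mathrm{rk}(t)}X_{it},\qquad \dot s_{iI}(b)=s_{iI}(b)-\mathbb E[s_{iI}(b)\mid\mathcal G].
$$
The subdifferential of the minimum above is the convex hull of the vectors $-s_{iI}(b)$ over all ways of breaking ties. Let $S_I$ and $\dot S_I$ be the sums of $s_{iI}$ and $\dot s_{iI}$ over $i$, divided by $Nn$. The *concentrated criterion* is normalised in the same way. Put $\dot z_{it}=z_{it}-\mathbb E[z_{it}\mid B_t]$.

Let $\mathbb L$ be the set of points of $(NT)^{-3}\mathbb Z^p$ with norm at most $\varrho$, and let $b^\circ$ be the point of $\mathbb L$ nearest to $b$. Write $\tilde\theta_I=v'\tilde\beta_I$.

Finally, define the seminorm $\|Y_I\|_d^2=(Tn/d)\mathrm{Var}_*(Y_I)$. For the average $\bar y_I$ of any sequence $y_t$ over $I$,
$$
\|\bar y_I\|_d^2=\frac1{T-1}\sum_{t=1}^T(y_t-\bar y)^2.\tag{1}
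$$

## A Proof of the Main Results

### A.1 Proof of Theorem 1

Take $M_{it}$ and $\Psi_i$ from Lemma 2. Put $M_t=(M_{it})_{i\le N}$ and $\Psi(m,\eta,b)=N^{-1}\sum_i\Psi_i(m_i,\eta,b)$. Since $\Psi$ is an average, its derivatives are bounded for the maximum norm, uniformly in $N$. It vanishes at $(\mu,0,0)$, where $\partial_b\Psi=-\Gamma$. The implicit function theorem gives a solution $b=\Upsilon(m,\eta)$ of $\Psi=0$, and Lemma 2 gives its derivatives at $(\mu,0)$. This proves (i).

Write $\Psi_I(b)=\Psi(\bar M_I,1/n,b)$. By Hoeffding's inequality, for any fixed $c_1>0$ and outside a negligible event,
$$
\|\bar M_I-\mu\|_\infty\le c_1\varrho,\qquad \|\bar M_I-\bar M\|_\infty=\tilde O(\sqrt d/T).\tag{2}
$$
For small $c_1$ this gives $\|\tilde\beta_I\|\le\varrho/2$. By Lemma 3, (R3) and (R1), uniformly over $b,b'\in\mathbb L$,
$$
\begin{gathered}
\dot S_I(b)=\tilde O\big((NT)^{-1/2}\big),\qquad \dot S_I(b)-\dot S(b)=\tilde O\Big(\frac{\sqrt d}{T\sqrt N}\Big),\\
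\dot S_I(b')-\dot S_I(b)=\tilde O\Big(\frac{1+\sqrt{T\|b-b'\|}}{T\sqrt N}\Big).
\end{gathered}\tag{3}
$$

Suppose $\|b\|\le\varrho/2$ and $-\xi$ is a subgradient of the concentrated criterion at $b$. Lemmas 1 and 2 give
$$
\xi=\Psi_I(b^\circ)+\dot S_I(b^\circ)+\tilde O\big(T^{-2}+(NT)^{-1}\big).
$$
On the sphere $\|b\|=\varrho/2$, the right side is $-\Gamma b+O(c_1\varrho)+o(\varrho)$. Hence $b'\xi<0$ there when $c_1$ is small. By convexity all minimisers lie inside the sphere, so we may take $b=\hat\beta_I$ and $\xi=0$.

Put $x_I=\hat\beta_I^\circ-\tilde\beta_I$. Since $\Psi_I(\tilde\beta_I)=0$,
$$
A_Ix_I=\dot S_I(\hat\beta_I^\circ)+\tilde O\big(T^{-2}+(NT)^{-1}\big),\tag{4}
$$
where $A_I=-\int_0^1\partial_b\Psi_I(\tilde\beta_I+ux_I)\,du=\Gamma+\tilde O(T^{-1/2})$. Thus $x_I=\tilde O((NT)^{-1/2}+T^{-2})$. The last bound in (3) now lets us replace $\hat\beta_I^\circ$ by $\tilde\beta_I^\circ$ in (4). This proves (ii), with $R_I=\dot S_I(\tilde\beta_I^\circ)$.

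For (iii), put $y=\|x_I-x\|$. By (2), both $\|A_I-A\|$ and $\|\hat\beta_I^\circ-\hat\beta^\circ\|$ are $\tilde O(\sqrt d/T+y)$. Subtract the full-sample version of (4) and use (3):
$$
y\le C\ell^C\Big\{\Big(\frac{\sqrt d}T+y\Big)\|x\|+\frac{\sqrt d+\sqrt{Ty}}{T\sqrt N}+\frac1{T^2}\Big\}.
$$
We have $\ell^C\|x\|=o(1)$ and $C\ell^C\sqrt{y/(NT)}\le y/4+C^2\ell^{2C}/(NT)$. Moving the terms in $y$ to the left proves (iii). ∎

### A.2 Proof of Theorem 2

**(i)** Theorem 1(iii), (R2) and the triangle inequality give
$$
\hat\sigma_d=\|\tilde\theta_I\|_d+\tilde O(N^{-1/2}+T^{-1}).\tag{5}
$$
The claim follows from Lemma 4.

**(ii)** Take $B_t$ constant. Then $\tilde\beta_I$ is non-random and depends only on $n$.

*Half-samples.* Put $y_t=N^{-1}\sum_iw'z_{it}$. Theorem 1(ii), Lemma 3(a) and (R3) give
$$
\hat\theta_I=\tilde\theta_I+\bar y_I+\tilde O(N^{-1/2}T^{-3/4}+T^{-2}).
$$
The $\sqrt Ny_t$ are i.i.d. with variance $V_0$ and bounded fourth moments. The claim follows from (1) and Chebyshev's inequality.

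*Deleting one period.* Let $I$ omit period $t$. Theorem 1(iii) gives $\hat\beta_I^\circ-\hat\beta^\circ=\tilde O(T^{-1}N^{-1/2})$. We first improve (3) for fixed $b,b'\in\mathbb L$ at this distance.

The difference $s_{iI}(b')-s_{iI}(b)$ vanishes unless one of the two spacings next to the residual of rank $\lfloor\tau n\rfloor+1$ is at most $C\|b-b'\|$. A union bound over the observation at the upper end of the spacing, conditioning on the others, bounds this probability by $CT\|b-b'\|$. The difference is also $\tilde O(1)$, because only residuals within $C\|b-b'\|$ of that order statistic can change weight. Its variance is therefore $\tilde O(N^{-1/2})$. Bernstein's inequality and (R1) give
$$
\dot S_I(b')-\dot S_I(b)=\tilde O(N^{-3/4}T^{-1})
$$
uniformly over such pairs.

Let $D_{it}(b)$ be $w'\{s_i(b)-s_{iI}(b)\}$ minus its average over $t$. These variables are bounded. Subtracting the two versions of (4) again shows that, up to a term that does not depend on $t$,
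$$
n\sqrt N\,\hat\theta_I=-N^{-1/2}\sum_iD_{it}(\hat\beta^\circ)+\tilde O\big(N^{-1/4}+T^{-1/2}+\sqrt N/T\big).
$$
Write $\langle y,y'\rangle=T^{-1}\sum_ty_ty'_t$. It remains to evaluate $N^{-1}\sum_{i,j}\langle D_i,D_j\rangle$ uniformly over $b\in\mathbb L$.

Fix $b$. The vectors $D_i$ are independent, exchangeable in $t$, and have coordinates summing to zero. By (R3), $\|\sum_{i<j}D_i\|_\infty=\tilde O(\sqrt N)$. The bounded-differences inequality for random permutations then gives $\langle D_j,\sum_{i<j}D_i\rangle=\tilde O(\sqrt{N/T})$. These are martingale differences in $j$. By truncation and Azuma's inequality, the terms with $i\ne j$ contribute $\tilde O(T^{-1/2})$. The diagonal contributes $N^{-1}\sum_i\mathbb E\langle D_i,D_i\rangle+\tilde O(N^{-1/2})$. Both bounds are uniform over $\mathbb L$ by (R1).

To compute the expectation, let $\chi(y)$ be the value of $w'\tilde X_{it}$ at the residual of rank $\lceil y\rceil$. Then
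$$
w's_i=\tau\sum_tw'\tilde X_{it}-\int_0^{\tau T}\chi .
$$
Deleting a period $t$ of rank above $\tau T+3$ reduces this by $\tau w'\tilde X_{it}-\int_{\tau T-\tau}^{\tau T}\chi$. Deleting one of rank below $\tau T-3$ reduces it by $(\tau-1)w'\tilde X_{it}+\int_{\tau T}^{\tau T+1-\tau}\chi$. Up to a common constant, both expressions equal
$$
\big(\tau-1\{\mathrm{rk}(t)\le\tau T\}\big)\big(w'\tilde X_{it}-\bar\chi\big),\qquad \bar\chi=\int_{\tau(T-1)}^{\tau(T-1)+1}\chi .
$$
The indicator agrees with $1\{\epsilon_{it}\le0\}$ in all but $\tilde O(\sqrt T)$ periods. Hence
$$
\langle D_i,D_i\rangle=\tau(1-\tau)\big\{\mathbb E(w'\tilde X_{it})^2-2\bar\chi\,\mathbb Ew'\tilde X_{it}+\bar\chi^2\big\}+\tilde O(T^{-1/2}).
$$

Now $\bar\chi$ combines two consecutive values of $\chi$ with weights $1-\vartheta$ and $\vartheta$. Given all residuals, the regressors are independent. A regressor with residual $e$ has density proportional to $f_i(e+x'b\mid x)$ relative to its marginal law, and the two relevant residuals are $\tilde O(T^{-1/2})$. Therefore, up to $\tilde O(T^{-1/2})$,
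$$
\mathbb E\bar\chi=0,\qquad \mathbb E\bar\chi^2=\{\vartheta^2+(1-\vartheta)^2\}\,w'\Gamma_iw/f_i(0).
$$
Averaging over $i$ completes the proof. ∎

### A.3 Proof of Theorem 3 and Proposition 1

Let $L$ and $U$ be as in Lemma 4. Theorem 1(ii), (5) and Lemma 4 give
$$
W_d=U+\tilde O(N^{-1/2}+T^{-1}).\tag{6}
$$
The normal term in Lemma 5 is $\tilde O(N^{-1/2})$, and $\Phi_T$ is Lipschitz. This proves the first bound of Theorem 3.

In Proposition 1, $U$ is a symmetric function of the shocks, hence a function of a binomial count. It therefore has an atom of mass at least $cT^{-1/2}$. By (6), $|W_d|$ puts at least half of that mass on an interval of length $o(T^{-1/2})$, whose half-normal probability is $o(T^{-1/2})$. This proves the proposition.

Now let $d=\lfloor T/2\rfloor$. Put $\Xi_I=\sqrt T\,w'R_I=\tilde O(N^{-1/2})$ and $y_I=\sqrt T(\bar\zeta_I-\bar\zeta)$. Since $N^{-3/4}T^{-1/4}$ and $(NT)^{-1/2}$ are at most $\delta$, Theorem 1(ii) gives
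$$
\sqrt T\,\hat\theta_I=\sqrt T\,\tilde\theta_I+\Xi_I+\tilde O(\delta),\tag{7}
$$
and the same holds for the full sample. Expanding the variance and using Lemma 4 gives
$$
\hat\sigma_d=\|\tilde\theta_I\|_d+\tfrac nd\,\mathrm{Cov}_*(y_I,\Xi_I)+\tilde O(\delta),
$$
and hence
$$
W_d=U+\Xi-L\,\tfrac nd\,\mathrm{Cov}_*(y_I,\Xi_I)+\tilde O(\delta).\tag{8}
$$

The second and third terms are averages over units. In the notation of Lemmas 3 and 6, unit $i$ contributes $\Lambda_i+T^{-1/2}w'r_i(\tilde\beta^\circ)$ to $\Xi$. By the bilinear form of (1), its contribution to $\frac nd\mathrm{Cov}_*(y_I,\Xi_I)$ is
$$
\frac1{T-1}\sum_t(\zeta_t-\bar\zeta)w'\dot z_{it}+\frac{\sqrt T}d\,\mathbb E_*\big[y_I\,w'r_{iI}(\tilde\beta_I^\circ)\big].
$$
The first sum is centred given $\mathbf B$ and is $\tilde O(T^{-1/2})$. Thus every contribution other than $\Lambda_i$ is minor in the sense of Lemma 6. That lemma gives the second bound of Theorem 3. ∎

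### A.4 Proof of Theorem 4

For $d=1$, Theorem 1 gives $T(\hat\theta_I-\mathbb E_*\hat\theta_I)=-\zeta_t+\tilde O(\sqrt\delta)$, where $t$ is the deleted period. Hence $\mathrm{sk}_1/\sqrt T=-\lambda/\sqrt T+\tilde O(\delta)$.

Let $d=T/2$ and $\Delta_I=\bar M_I-\bar M$. Taylor's formula gives
$$
\sqrt T(\tilde\theta_I-\tilde\theta)=\check y_I+T^{-1/2}(q_I+v'\beta_1)+\tilde O(1/T).
$$
Here $\check y_I=y_I+\tilde O(T^{-1/2})$ is linear in $\Delta_I$, and $q_I=\frac T2k[\Delta_I,\Delta_I]$ with $k=\partial_m^2h(\mu,0)$. Replacing $I$ by its complement changes the sign of $\Delta_I$, so the odd moments of $\check y_I$ vanish.

Generate $I$ by pairing the periods at random and keeping one member of each pair. Then $\Delta_I=T^{-1}\sum_{j\le T/2}\varepsilon_jM^{(j)}$, with independent random signs $\varepsilon_j$ and within-pair differences $M^{(j)}$. Let $\zeta^{(j)}$ be the corresponding differences of $\zeta_t$.

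Given the pairing, the differences are i.i.d. Averaging over the signs and applying Hoeffding's inequality gives, up to $\tilde O(T^{-1/2})$,
$$
\mathbb E_\varepsilon y_I^2=1,\qquad \mathbb E_\varepsilon q_I=\tfrac12\mathbb Ek_{11},\qquad \mathrm{Cov}_\varepsilon(y_I^2,q_I)=\frac1{T^2}\sum_{j\ne l}\zeta^{(j)}\zeta^{(l)}k[M^{(j)},M^{(l)}]=\kappa .
$$
By (R2), the same values hold under $\mathbb E_*$. With (7), this yields
$$
\sqrt T(\bar\theta-\hat\theta)=\frac\nu{\sqrt T}+\mathbb E_*\Xi_I-\Xi+\tilde O(\delta),
$$
$$
\mathbb E_*\{\sqrt T(\hat\theta_I-\bar\theta)\}^3=\frac{3\kappa}{\sqrt T}+3\,\mathrm{Cov}_*(y_I^2,\Xi_I)+\tilde O(\delta).
$$
Both quantities are $\tilde O(\sqrt\delta)$. Dividing them by powers of $\hat\sigma_d=1+\tilde O(\sqrt\delta)$ therefore changes them by $\tilde O(\delta)$.

The terms linear in $\dot z_{it}$ cancel in $\mathbb E_*\Xi_I-\Xi$. They vanish in $\mathrm{Cov}_*(y_I^2,\Xi_I)$ by the symmetry between $I$ and its complement. What remains is minor. Combining this with (8),
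$$
W_d-\hat c(z)+z-T^{-1/2}\Pi(z)=U+\frac1N\sum_i(\Lambda_i+\rho_i)+\tilde O(\delta)
$$
for a minor family $(\rho_i)$. By Lemma 6, the probability in the theorem is $\Phi_T(z-T^{-1/2}\Pi(z))+O(\ell^C\delta)$. This equals $\Phi(z)+O(\ell^C\delta)$. ∎

## B Auxiliary Lemmas

Assumptions 1–4 hold throughout. Lemmas 4–6 also use Assumption 5 with $\sigma=1$, and Lemmas 5 and 6 use Assumption 6.

**Lemma 1 (Ties).** *Outside a negligible event, for all $I$ and $\|b\|\le\varrho/2$, every subgradient of the concentrated criterion at $b$ is within $C\ell/(NT)$ of $-S_I(b^\circ)$.*

*Proof.* Fix a point of $\mathbb L$. Join two observations of the same unit if their residuals at that point differ by at most $C(NT)^{-3}$.

Given the regressors and shocks, a specified forest with $j$ edges is present with probability at most $\{C(NT)^{-3}\}^j$. To see this, integrate out its leaves one at a time. There are at most $(NT^2)^j$ such forests. Taking $j=\lceil\ell\rceil$ and using (R1), we find that at most $2\lceil\ell\rceil$ observations are non-isolated at any grid point, outside a negligible event.

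An isolated observation has the same rank at $b$ and at $b^\circ$, in every subsample and however ties are broken. ∎

**Lemma 2 (Conditional mean of the score).** *There are bounded vectors $M_{it}=M_i(B_t)$, of fixed dimension and mean $\mu_i$, and functions $\Psi_i$ such that, uniformly in $i$ and $\|b\|\le\varrho$,*
$$
n^{-1}\mathbb E[s_{iI}(b)\mid\mathcal G]=\Psi_i(\bar M_{iI},1/n,b)+\tilde O(T^{-2}).
$$
*The derivatives of $\Psi_i$ of each fixed order are uniformly bounded on a ball of fixed radius around $(\mu_i,0,0)$. At that point $\Psi_i=0$, $\partial_b\Psi_i=-\Gamma_i$ and $\partial_m\Psi_i[M_{it}-\mu_i]=\mathbb E[z_{it}\mid B_t]$. Also $N^{-1}\sum_i\partial_\eta\Psi_i=\Gamma\beta_1$.*

*Proof.* Drop $i$, and let bars denote averages over $I$. Define
$$
p_t(a,b)=\mathbb P(e_t(b)\le a\mid B_t),\qquad H_t(a,b)=\mathbb E[(\tau-1\{e_t(b)\le a\})X_t\mid B_t].
$$
Near the origin these functions have four bounded derivatives, $p_t\in[c,1-c]$, and $\partial_ap_t\ge c$. Let $M_{it}$ list the coefficients of their cubic Taylor polynomials at the origin, together with all pairwise products of these coefficients. We work on the event $\|\bar M_{iI}-\mu_i\|_\infty\le\varrho$, whose complement is negligible.

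Fix $b$, and let primes denote derivatives in $a$. Let $\bar a=O(\varrho)$ solve $\bar p(\bar a)=\tau$. Evaluating at $\bar a$, put
$$
f=\bar p',\qquad \varsigma^2=\overline{p(1-p)},\qquad \bar\gamma=-\bar H'/f .
$$
Define $G_t(a)=H_t(a)-\bar\gamma\{\tau-p_t(a)\}$, so that $\bar G(\bar a)=\bar H(\bar a)$ and $\bar G'(\bar a)=0$. We claim that, with everything evaluated at $\bar a$,
$$
\mathbb E[s_I(b)\mid\mathcal G]=n\bar H+\frac{\varsigma^2\bar G''}{2f^2}+\frac{\overline{pG'}}f+\tilde O(1/T).\tag{9}
$$

*Step 1: an exact formula.* The weights sum to zero. Hence $s_I(b)$ is a convex combination of two sums of the form $\sum_t(X_t-\bar\gamma)(\tau-1\{\mathrm{rk}(t)\le j\})$ with $|j-\tau n|\le1$. It suffices to treat one of them.

Let $q$ be the $j$th smallest residual, and let $q^t$ be the $j$th smallest when period $t$ is omitted. Since $\mathrm{rk}(t)\le j$ exactly when $e_t<q^t$, the sum has conditional mean $\sum_t\mathbb E[G_t(q^t)\mid\mathcal G]$.

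Let $\pi_t(a)$ be the conditional probability that exactly $j-1$ residuals other than $e_t$ are at most $a$. The conditional distribution function of $q$ exceeds that of $q^t$ by $p_t\pi_t$, and $q$ has conditional density $\sum_tp_t'\pi_t$. Integrating by parts, the conditional mean equals
$$
n\bar G(\bar a)+\sum_t\int\big[n\{\bar G(a)-\bar G(\bar a)\}p_t'(a)+p_t(a)G_t'(a)\big]\pi_t(a)\,da.\tag{10}
$$

*Step 2: expansion.* Put $a=\bar a+y/\sqrt n$. For $|y|>\ell$, Hoeffding's inequality gives $\pi_t\le Ce^{-c\ell^2}$. Since $\|G_t'\|\le Cp_t'$, this range can be discarded.

For $|y|\le\ell$ we use the local Edgeworth expansion (Petrov, 1975, Chapter VII). Consider a sum of $n-1$ independent Bernoulli variables with probabilities in $[c,1-c]$, standard deviation $s$ and third cumulant $\kappa_3$. It takes an integer value with standardised deviation $x$ with probability
$$
s^{-1}\phi(x)\{1+\kappa_3(x^3-3x)/(6s^3)\}+O(n^{-3/2}).
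$$
The error is uniform, by Fourier inversion, because the characteristic function is bounded by $e^{-cnu^2}$ on $[-\pi,\pi]$.

In our case,
$$
s^2=n\varsigma^2\{1+c_1y/\sqrt n+\tilde O(1/n)\},\qquad x=-fy/\varsigma+(c_2+c_3y^2)/\sqrt n+\tilde O(1/n),
$$
with bounded coefficients $c_1,c_2,c_3$ that may depend on $t$. Therefore
$$
\pi_t(a)=\frac{\phi(fy/\varsigma)}{\varsigma\sqrt n}\Big\{1+\frac{P_t(y)}{\sqrt n}\Big\}+\tilde O(n^{-3/2}),
$$
where $P_t$ is an odd polynomial with bounded coefficients. Because $\bar G'(\bar a)=0$, the square bracket in (10) equals
$$
\tfrac12\bar G''(\bar a)p_t'(\bar a)\,y^2+p_t(\bar a)G_t'(\bar a)+n^{-1/2}P^\dagger_t(y)+\tilde O(1/n),
$$
where $P_t^\dagger$ is another such polynomial. The terms of relative order $n^{-1/2}$ are odd and integrate to zero. The function $\varsigma^{-1}\phi(fy/\varsigma)$ has integral $1/f$ and second moment $\varsigma^2/f^3$. Summing over $t$ proves (9).

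*Step 3: reduction to finitely many averages.* Replace $p_t$ and $H_t$ by their cubic Taylor polynomials. This changes $\bar a$ and $\bar H(\bar a)$ by $O(\varrho^4)$, and the next two terms of (9) by $O(\varrho^2)$.

After division by $n$, the resulting expression depends only on $\bar M_{iI}$, $\eta=1/n$ and $b$. Call it $\Psi_i$. The implicit function theorem for $\bar a$ gives the uniform derivative bounds.

At $(\mu_i,0,0)$ we have $\bar a=0$, $\bar H=0$, $f=f_i(0)$ and $\bar\gamma=\gamma_i$. There $\partial_b\bar a=-\gamma_i^{\top}$, and the derivative of $\bar a$ in the direction $M_{it}-\mu_i$ is $(\tau-p_{it})/f_i(0)$. The stated derivatives follow by the chain rule. ∎

**Lemma 3 (Fluctuation of the score).** *Uniformly in $i$ and $b,b'\in\mathbb L$:*

*(a) $\dot s_{iI}(b)=\sum_{t\in I}\dot z_{it}+r_{iI}(b)$, where*
$$
r_{iI}(b)=\tilde O(T^{1/4}),\qquad \mathbb E\Big[r_{iI}(b)\sum_{t=1}^T\dot z_{it}'\,\Big|\,\mathcal G\Big]=\tilde O(T^{1/2});
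$$

*(b) $\dot s_{iI}(b')-\dot s_{iI}(b)=\tilde O(1+\sqrt{T\|b-b'\|})$;*

*(c) $\dot s_{iI}(b)-\dot s_i(b)=\tilde O(\sqrt d)$.*

*Proof.* Drop $i$. Let $z_t(a,b)=(\tau-1\{e_t(b)\le a\})\tilde X_t$. Let $m_t(a,b)$ be its mean given $B_t$, and put $\dot z_t(a,b)=z_t(a,b)-m_t(a,b)$.

Apply Bernstein's inequality, given $\mathcal G$, on a grid of mesh $1/T$ in $a$. Each grid interval contains $\tilde O(1)$ residuals. Hence, uniformly over $|a|,|a'|\le1$,
$$
\begin{gathered}
\sum_{t\in I}\{\dot z_t(a',b')-\dot z_t(a,b)\}=\tilde O\big(1+\sqrt{T(|a-a'|+\|b-b'\|)}\big),\\
\sum_{t\in I}\dot z_t(a,b)=\tilde O(\sqrt T),\qquad \sum_{t\notin I}\dot z_t(a,b)=\tilde O(\sqrt d).
\end{gathered}\tag{11}
$$
The same bounds hold with $\tilde X_t$ replaced by $1$. In particular, an interval of length $x$ near zero contains at least $cTx-\tilde O(1)$ residuals from $I$.

Let $q_I(b)$ be the $\lceil\tau n\rceil$th smallest residual. It follows that $q_I(b)=\tilde O(T^{-1/2})$ and that the next order statistic is within $\tilde O(1/T)$ of it. Also
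$$
|q_I(b')-q_I(b)|\le C\|b-b'\|,\qquad q_I(b)-q(b)=\tilde O(\sqrt d/T).\tag{12}
$$
The first bound is deterministic. The second holds because $\sum_{t\notin I}(\tau-1\{e_t(b)\le q(b)\})=\tilde O(\sqrt d)$.

Since the weights sum to zero, $s_I(b)=\sum_{t\in I}z_t(q_I(b),b)+O(1)$. The definition of $\gamma_i$ gives $\mathbb E\partial_am_t(0,0)=0$. Thus $\sum_{t\in I}\partial_am_t(a,b)=\tilde O(\sqrt T)$ for $|a|\le|q_I(b)|$, and
$$
\sum_{t\in I}m_t(q_I(b),b)=\sum_{t\in I}m_t(0,b)+\tilde O(1).
$$
The sum on the right is $\mathcal G$-measurable.

Let $q^t$ be the $\lceil\tau n\rceil$th smallest residual in $I\setminus\{t\}$. Then $z_t(q^t,b)=z_t(q_I(b),b)$ and $q^t-q_I(b)=\tilde O(1/T)$. Moreover, $\dot z_t(q^t,b)$ is centred given $\mathcal G$ and all other observations. Subtracting conditional means and using (R2), we obtain
$$
\dot s_I(b)=\sum_{t\in I}\dot z_t(q^t,b)+\tilde O(1)=\sum_{t\in I}\dot z_t(q_I(b),b)+\tilde O(1).
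$$
The last form, with (11) and (12), gives (b), (c) and the bound on $r_I(b)$.

The middle form gives $r_I(b)=\sum_{t\in I}\xi_t+\tilde O(1)$, where $\xi_t=\dot z_t(q^t,b)-\dot z_t(0,0)$. For $s\ne t$ we have $\mathbb E[\xi_t\dot z_s'\mid\mathcal G]=0$. For $s=t$ we use $\mathbb E[\|\xi_t\|\mid\mathcal G]=\tilde O(T^{-1/2})$. The $\tilde O(1)$ remainder contributes $\tilde O(T^{1/2})$ by the Cauchy–Schwarz inequality. This proves (a). ∎

**Lemma 4 (Jackknife of the smooth part).** *For $1\le d\le T/2$,*
$$
\|\tilde\theta_I\|_d=1+\tilde O(T^{-1/2}),\qquad \|\tilde\theta_I-\bar\zeta_I\|_d=\tilde O(T^{-1/2}),\qquad \frac{\sqrt T\,\tilde\theta}{\|\tilde\theta_I\|_d}=U+\tilde O(1/T),
$$
*where*
$$
U=L+Q+\frac{\nu-\lambda/2-\kappa}{\sqrt T},\qquad L=T^{-1/2}\sum_t\zeta_t,\qquad Q=T^{-3/2}\sum_{s<t}K_{st}.
$$
*The kernel $K_{st}=K(B_s,B_t)$ is bounded and symmetric, with $\mathbb E[K_{12}\mid B_1]=0$ and $\mathbb E[\zeta_1\zeta_2K_{12}]=-\lambda-\kappa$.*

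*Proof.* Let $h_1$ and $h_2$ be the first two $m$-derivatives of $h$ at $(\bar M,1/n)$, and put $\Delta_I=\bar M_I-\bar M$. By (2),
$$
\tilde\theta_I=h(\bar M,1/n)+h_1[\Delta_I]+\tfrac12h_2[\Delta_I,\Delta_I]+\tilde O(d^{3/2}/T^3).
$$
Since $h_1-\partial_mh(\mu,0)=\tilde O(T^{-1/2})$, the second claim follows.

For any bounded trilinear form $F$, the third-moment formula for sampling without replacement gives
$$
\mathbb E_*F[\Delta_I,\Delta_I,\Delta_I]=-\frac{d(n-d)}{n^2T(T-1)(T-2)}\sum_tF[M_t-\bar M,M_t-\bar M,M_t-\bar M].
$$
This is $O(d/T^3)$. Together with (1), it yields
$$
\|\tilde\theta_I\|_d^2=\frac1T\sum_t\big(h_1[M_t-\bar M]\big)^2+\tilde O(1/T).
$$

Next, $h_1[M_t-\bar M]=\zeta_t-\bar\zeta+T^{-1}\sum_sk_{st}+\tilde O(1/T)$. The average $T^{-1}\sum_t\zeta_t(M_t-\mu)$ is within $\tilde O(T^{-1/2})$ of its mean in the maximum norm. Therefore
$$
\|\tilde\theta_I\|_d=1+\frac1{2T}\sum_tu_t+\tilde O(1/T),\qquad u_t=\zeta_t^2-1+2\,\mathbb E[k_{ts}\zeta_s\mid B_t]\quad(s\ne t).
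$$
The $u_t$ are bounded and centred, which gives the first claim.

Finally, Theorem 1(i) gives
$$
\sqrt T\,\tilde\theta=L+T^{-3/2}\sum_{s<t}k_{st}+T^{-1/2}\nu+\tilde O(1/T).
$$
Dividing gives the third claim, with $K_{st}=k_{st}-(\zeta_su_t+\zeta_tu_s)/2$, because $\mathbb E\zeta_1u_1=\lambda+2\kappa$. ∎

**Lemma 5 (Edgeworth expansion of the smooth part).** *Let $Z$ be standard normal and independent of the data, and let $\omega\in[c,C]$. Then*
$$
\sup_x|\mathbb P(U+\omega Z/\sqrt N\le x)-\Phi_T(x)|\le C\ell^C\delta .
$$

*Proof.* We use the conditioning method of Bickel, Götze and van Zwet (1986). Let $\varphi$ be the characteristic function of $L+Q$, and put $\kappa_3=\lambda+3\,\mathbb E[\zeta_1\zeta_2K_{12}]=-2\lambda-3\kappa$.

Suppose first that $|u|\le\ell^2$. We have $\mathbb EQ^2\le C/T$ and
$$
\mathbb E\big[K_{12}e^{\mathrm iu(\zeta_1+\zeta_2)/\sqrt T}\big]=-\frac{u^2}T\,\mathbb E[\zeta_1\zeta_2K_{12}]+O(|u|^3T^{-3/2}).
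$$
Expanding $e^{\mathrm iuQ}$ to first order gives
$$
\varphi(u)e^{-\omega^2u^2/(2N)}=e^{-u^2/2}\Big\{1+\frac{\kappa_3(\mathrm iu)^3}{6\sqrt T}\Big\}+O(\ell^C\delta u^2).
$$

Now suppose that $\ell^2\le|u|\le T/\ell^2$. Put $j=\lceil\ell^2\max(1,T/u^2)\rceil+2$, and let $Q_0$ be the part of $Q$ with both indices at most $j$. Then $u^2\mathbb EQ_0^2\le C\ell^4/T$, so
$$
\varphi(u)=\mathbb E\big[(1+\mathrm iuQ_0)e^{\mathrm iu(L+Q-Q_0)}\big]+O(\ell^4/T).
$$
Given $B_{j+1},\dots,B_T$, the variable $L+Q-Q_0$ is a constant plus $j$ i.i.d. terms $T^{-1/2}(\zeta_s+y_s)$, where $y_s=T^{-1}\sum_{t>j}K_{st}$. The $y_s$ are bounded. By Hoeffding's and Markov's inequalities, their conditional $L^2$ norm is at most $2\varrho$ outside a negligible event.

Fix a small $u_0>0$. For $|u|\le u_0\sqrt T$, the conditional characteristic function of each term has modulus at most $1-cu^2/T$. For larger $|u|$ it is within $2\varrho|u|/\sqrt T\le2/\ell$ of $\mathbb Ee^{\mathrm iu\zeta_1/\sqrt T}$, so its modulus is at most $1-c$ under Assumption 6(a). Each summand of $1+\mathrm iuQ_0$ leaves at least $j-2$ such factors, whose product is at most $e^{-c\ell^2}$. Under Assumption 6(b), the normal factor is itself at most $e^{-c\ell^2}$ for $|u|\ge u_0\sqrt T$.

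In both cases $|\varphi(u)|e^{-\omega^2u^2/(2N)}\le C\ell^4/T$ throughout this range. Esseen's smoothing inequality shows that the distribution function of $L+Q+\omega Z/\sqrt N$ is within $C\ell^C\delta$ of
$$
\Phi(x)-\frac{\kappa_3}{6\sqrt T}(x^2-1)\phi(x).
$$
Shifting by $(\nu-\lambda/2-\kappa)/\sqrt T$ gives $\Phi_T(x)+O(1/T)$. ∎

For the last lemma, put $\Lambda_i=T^{-1/2}\sum_{t=1}^Tw'\dot z_{it}$. Call a family $(\rho_i)$ *minor* if each $\rho_i$ is a polynomially bounded function of $\mathbf B$ and the data of unit $i$, and, uniformly in $i$,
$$
\mathbb E[\rho_i\mid\mathbf B]=0,\qquad \rho_i=\tilde O(T^{-1/4}),\qquad \mathbb E[\Lambda_i\rho_i\mid\mathbf B]=\tilde O(T^{-1/2}).
$$
The last condition is automatic if $\rho_i=\tilde O(T^{-1/2})$. By Lemma 3(a) and (R2), the families
$$
T^{-1/2}w'r_i(\tilde\beta^\circ)\qquad\text{and}\qquad T^{-1/2}\mathbb E_*[V_I\,w'r_{iI}(\tilde\beta_I^\circ)]
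$$
are minor whenever $V_I=\tilde O(1)$ is polynomially bounded and $\mathcal G$-measurable. Minor families may be added, and multiplied by polynomially bounded, $\mathbf B$-measurable $\tilde O(1)$ factors.

**Lemma 6 (Centred noise).** *If $W=U+N^{-1}\sum_i(\Lambda_i+\rho_i)+\tilde O(\delta)$ with $(\rho_i)$ minor, then*
$$
\sup_x|\mathbb P(W\le x)-\Phi_T(x)|\le C\ell^C\delta .
$$

*Proof.* Put $\xi=N^{-1}\sum_i(\Lambda_i+\rho_i)$ and $\omega^2=N^{-1}\sum_i\mathbb E(w'\dot z_{i1})^2$. Conditioning on $(X_{i1},B_1)$ and using Assumption 2 gives $\omega^2\ge c\,w'\Gamma w\ge c$. The definition of a minor family and Hoeffding's inequality give
$$
N\,\mathrm{Var}(\xi\mid\mathbf B)=\omega^2+\tilde O(T^{-1/2}).
$$
The summands are conditionally independent with $\tilde O(1)$ third moments. By the Berry–Esseen theorem, the conditional distribution function of $\xi$ is uniformly within $\tilde O(\sqrt\delta)$ of that of $\omega Z/\sqrt N$.

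Both variables are $\tilde O(N^{-1/2})$. Outside a negligible event, the two distribution functions therefore differ by at most $Ce^{-c\ell^2}$ at arguments larger than $C\ell^CN^{-1/2}$ in absolute value. Since $U$ is a function of $\mathbf B$,
$$
|\mathbb P(U+\xi\le x)-\mathbb P(U+\omega Z/\sqrt N\le x)|\le C\ell^C\sqrt\delta\;\mathbb P(|U-x|\le C\ell^CN^{-1/2})+Ce^{-c\ell^2}.
$$
By Lemma 5, and because $\omega Z/\sqrt N=\tilde O(N^{-1/2})$, the probability on the right is at most $C\ell^C\sqrt\delta$. A second application of Lemma 5 gives the claim for $U+\xi$. The $\tilde O(\delta)$ remainder is absorbed because $\Phi_T$ is Lipschitz. ∎

## References

Arcones, M. A. (1995): "The asymptotic accuracy of the bootstrap of U-quantiles," *Annals of Statistics*, 23, 1802–1822.

Arcones, M. A. (1996): "The Bahadur–Kiefer representation for U-quantiles," *Annals of Statistics*, 24, 1400–1422.

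Arellano, M., A. Higgins and M. Weidner (2026): "Quantile methods in large panels with fixed effects," arXiv:2610.38665.

Beran, R. (1984): "Jackknife approximations to bootstrap estimates," *Annals of Statistics*, 12, 101–118.

Bickel, P. J., F. Götze and W. R. van Zwet (1986): "The Edgeworth expansion for U-statistics of degree two," *Annals of Statistics*, 14, 1463–1484.

Chiang, H. D., A. F. Galvao and C.-M. Wei (2026): "Panel quantile regression with common shocks," arXiv:2602.19201.

Chiang, H. D., A. F. Galvao, C.-M. Wei and W. B. Wu (2026): "Two-way fixed-effects panel quantile regression," arXiv:2611.35144.

Chiang, H. D. and W. B. Wu (2026): "Bias correction and inference for panel quantile regression," arXiv:2610.36443.

Efron, B. (1982): *The Jackknife, the Bootstrap and Other Resampling Plans*, SIAM.

Hagemann, A. (2017): "Cluster-robust bootstrap inference in quantile regression models," *Journal of the American Statistical Association*, 112, 446–456.

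Hall, P. and M. A. Martin (1991): "On the error incurred using the bootstrap variance estimate when constructing confidence intervals for quantiles," *Journal of Multivariate Analysis*, 38, 70–81.

Hall, P. and S. J. Sheather (1988): "On the distribution of a Studentized quantile," *Journal of the Royal Statistical Society, Series B*, 50, 381–391.

Helmers, R. (1991): "On the Edgeworth expansion and the bootstrap approximation for a Studentized U-statistic," *Annals of Statistics*, 19, 470–484.

Horowitz, J. L. (1998): "Bootstrap methods for median regression models," *Econometrica*, 66, 1327–1351.

Hounyo, U. and J. Lin (2026): "Two-way clustering robust variance estimator in quantile regression models," arXiv:2602.16376.

Koenker, R. (2004): "Quantile regression for longitudinal data," *Journal of Multivariate Analysis*, 91, 74–89.

Koenker, R. and G. Bassett (1978): "Regression quantiles," *Econometrica*, 46, 33–50.

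Petrov, V. V. (1975): *Sums of Independent Random Variables*, Springer.

Shao, J. and C. F. J. Wu (1989): "A general theory for jackknife variance estimation," *Annals of Statistics*, 17, 1176–1197.
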